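\documentclass[preprint,amsmath,amssymb,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Spectral peaks of random triangle networks: a parity rule and its breakdown by clustering heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the $\delta$-peaks in the spectral density of Newman-Miller networks made only of triangles, with unit couplings and a triangle-degree distribution of finite mean and full support. The eigenvalues of finite clusters obey a parity rule: they are exactly the totally real algebraic integers whose minimal polynomial is $(x+1)^d$ or $x(x+1)^{d-1}$ modulo $2$. The variance of the number of triangles per node decides how much of this rule survives in the whole network. If the variance is finite, at most finitely many peaks violate it. If the variance is infinite, every totally real algebraic integer carries a peak. In the limiting network, the peaks that violate the rule have no eigenvector of finite support. We also characterize the eigenvalues of finite clusters when triangles are replaced by larger cliques of a fixed size.
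\end{abstract}

\maketitle

\section{Introduction}

The spectral density of a sparse network often contains $\delta$-peaks, that is, eigenvalues whose multiplicity is proportional to the number of nodes. Small clusters produce such peaks, and so do pairs of identical branches grafted on the giant component \cite{KE,CCFST,BG,Kuhn}. For Erd\H{o}s-R\'enyi graphs these mechanisms put a peak at each eigenvalue of each finite tree, and Bauer and Golinelli left open whether other positions occur \cite{BG}.

For locally tree-like networks the answer comes from arithmetic. A peak can only lie at a \emph{totally real algebraic integer}, a root of a monic integer polynomial with only real roots. Salez, strengthening a theorem of Estes \cite{Estes}, proved that each of these numbers is an eigenvalue of a finite tree \cite{Salez15}. Hence all configuration models whose degree distribution has finite mean and full support share the same set of peaks \cite{Salez20}. Neither the giant component nor the degree fluctuations can add a position.

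Newman \cite{Newman} and Miller \cite{Miller} extended the configuration model by prescribing the number of triangles at each node. Pham, Peron and Metz \cite{PPM} obtained the cavity equations for this model and studied how the variance $\sigma_\Delta^2$ of that number, the clustering heterogeneity, changes the shape of the spectral density. Regular networks of triangles have explicit spectra, which can include a peak \cite{MNB,PT}. We know of no earlier description of the peaks of heterogeneous triangle networks, nor of the numbers that are eigenvalues of their finite clusters.

In this paper we ask whether clustering heterogeneity can change the \emph{positions} of the peaks. We consider networks without single edges, since Salez's theorem settles the question once all finite trees occur as clusters. We first show that the eigenvalues of finite triangle clusters are exactly the totally real algebraic integers that pass a test modulo $2$. For instance, $\sqrt3$ and $1+\sqrt2$ occur, whereas $\sqrt2$ and the golden ratio never do. This is the case $n=2$ of a test modulo $n$ for clusters of cliques with $n+1$ nodes, of which Salez's theorem is the case $n=1$.

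The forbidden numbers leave room for an effect that tree-like networks of full support cannot have: the giant component may create peaks at new positions. We prove that $\sigma_\Delta^2$ controls this effect. For triangle-degree distributions of finite mean and full support, only finitely many forbidden numbers become peaks if $\sigma_\Delta^2<\infty$, and all of them do if $\sigma_\Delta^2=\infty$.

Section~\ref{sec:model} defines the model. Section~\ref{sec:equation} analyzes the eigenvalue equation at a fixed eigenvalue, on finite clusters and on the infinite network. Section~\ref{sec:results} states and proves the two theorems, and Sec.~\ref{sec:discussion} discusses them. Appendix~\ref{app:arith} contains the number-theoretic part of the argument, and Appendix~\ref{app:density} proves a density bound.

\section{The triangle network model}
\label{sec:model}

Each of $N$ nodes receives an independent number $t_i$ of corners, drawn from a distribution $p_t$ with mean $0<\langle t\rangle<\infty$ and variance $\sigma_\Delta^2\le\infty$. The corners are grouped uniformly at random into triangles, and every edge has weight one. In the notation of \cite{PPM}, $p_{st}=\delta_{s,0}\,p_t$ and $J_\Delta=1$. We say that $p_t$ has \emph{full support} if $p_t>0$ for all $t\ge0$. Define
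\begin{equation}
q_t=\frac{t\,p_t}{\langle t\rangle},\qquad
m=\sum_{t\ge1}(t-1)q_t=\frac{\sigma_\Delta^2}{\langle t\rangle}+\langle t\rangle-1 .
\end{equation}

As $N\to\infty$, the network converges locally to a random tree of triangles $\mathcal G$ \cite{HKV}. The root lies in $t$ triangles with probability $p_t$. Every other node lies, independently, in $t$ triangles with probability $q_t$, counting the one that leads to the root. If $2m\le1$, then $\mathcal G$ is almost surely finite.

We use the following facts about local limits.
\begin{enumerate}
\item If vertices send nonnegative mass to one another by a rule that does not depend on the root, the expected masses sent and received by the root are equal (mass transport). A property that almost surely holds at the root almost surely holds at every vertex \cite{AL}.
\item The adjacency operator $A$ of $\mathcal G$ is almost surely essentially self-adjoint. The eigenvalue distribution functions of the finite networks converge uniformly to that of $\rho$, the expected spectral measure of $A$ at the root (see \cite[Secs.~1.1 and 1.2]{Salez20} and the references there).
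\end{enumerate}
Thus $\rho(\{\lambda\})$ is the limiting fraction of eigenvalues equal to $\lambda$. Our object of study is the set of peaks
\begin{equation}
\cP=\{\lambda\in\bR:\rho(\{\lambda\})>0\}.
\end{equation}
By the two facts, $\lambda\in\cP$ if and only if, with positive probability, $A\psi=\lambda\psi$ has a nonzero square-summable solution on $\mathcal G$.

An \emph{$n$-cactus} is a finite graph built from a single node by repeatedly attaching a clique of $n+1$ nodes at one existing node. The finite realizations of $\mathcal G$ are $2$-cacti. We write $\bA$ for the set of totally real algebraic integers and put
\begin{equation}
\bA_n=\{\lambda\in\bA:\ \lambda(\lambda+1)^k\in n\,\bZ[\lambda]\ \text{for some }k\ge0\}.
\label{eq:An}
\end{equation}
Equivalently, the minimal polynomial of $\lambda$ divides some $x(x+1)^k$ modulo $n$. For $n=2$ and degree $d$, this means that it equals $(x+1)^d$ or $x(x+1)^{d-1}$ modulo $2$. We call the elements of $\bA\setminus\bA_2$ \emph{forbidden}. They are dense in $\bR$, as they include $2a+b\sqrt2$ for all integers $a$ and $b\neq0$.

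\section{The eigenvalue equation at a fixed eigenvalue}
\label{sec:equation}

\subsection{Cavity fields of finite clusters}
\label{sec:fields}

Fix $n\ge2$ and a number $\lambda\in\bA$ that is \emph{not} an eigenvalue of any $n$-cactus. Set $K=\bQ(\lambda)$ and $\zeta=\lambda+1$. Following the strategy of \cite{Salez15}, we study all the values that the cavity recursion generates in $K$.

A cactus with root $o$ \emph{realizes} $S\in K$ if it carries a function $\psi$ with
\begin{equation}
\psi_o=1,\qquad (A\psi)_o=S,\qquad (A\psi)_i=\lambda\psi_i\quad(i\ne o).
\end{equation}
The single node realizes $0$, and gluing cacti at their roots adds the realized values. By assumption $\lambda$ is not realized. Neither is $\zeta$: two copies of a cactus realizing $\zeta$, attached with opposite signs to two nodes of a clique, would give an eigenvector.

We shall also use \emph{doubling}, the grafting construction of \cite{KE}. If a nonzero $\psi$ vanishes at $o$ and solves the eigenvalue equation at all other nodes, then two copies glued at $o$, with opposite signs, form an eigenvector.

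Now let $S_1,\dots,S_n$ be realized, and define
\begin{equation}
h(S)=\frac1{\zeta-S},\qquad g(Q)=\frac{Q}{1-Q},\qquad Q=\sum_{i=1}^n h(S_i).
\end{equation}
Attach the $n$ cacti to $n$ nodes of a clique, multiply the $i$th function by $h(S_i)$, and give the remaining node $o$ the value $1-Q$. The values on the clique sum to $1$, so the eigenvalue equation holds away from $o$, and $(A\psi)_o=Q$. Doubling excludes $Q=1$. Hence the new cactus realizes
\begin{equation}
Y(S_1,\dots,S_n)=g\big(h(S_1)+\dots+h(S_n)\big).
\label{eq:Y}
\end{equation}
For $n=2$, this is the triangle message $\boldsymbol u^T\mathbb G\boldsymbol u$ of \cite{PPM}.

Let $\cS\subset K$ be the smallest set that contains $0$ and is closed under addition and under Eq.~\eqref{eq:Y}. No denominator ever vanishes, all elements of $\cS$ are realized, and therefore
\begin{equation}
\lambda\notin\cS .
\label{eq:notin}
\end{equation}
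Taking all $S_i=0$ shows that $\lambda\notin\{0,-1,n-1\}$.

For a finite place (prime ideal) $v$ of $K$, let $K_v$ be the completion, $|\cdot|_v$ its absolute value and $O_v$ its ring of integers. Consider the finite set of places
\begin{equation}
U=\{v:\ |n|_v<1,\ |\zeta|_v=1\}.
\end{equation}
Appendix~\ref{app:arith} shows that these places are the only obstruction to realizing a number.

\begin{proposition}
\label{prop:S}
The set $\cS$ is an additive group. There is $\delta>0$ such that $\cS$ contains every $x\in K$ with $|x|_v\le\delta$ for all $v\in U$.
\end{proposition}

As a function of $S_1$, Eq.~\eqref{eq:Y} is the M\"obius map $\phi_\beta=g\,T_\beta\,h$, where $\beta=\sum_{i\ge2}h(S_i)$ and
\begin{equation}
h=\begin{pmatrix}0&1\\-1&\zeta\end{pmatrix},\qquad
T_\beta=\begin{pmatrix}1&\beta\\0&1\end{pmatrix},\qquad
g=\begin{pmatrix}1&0\\-1&1\end{pmatrix}.
\label{eq:matrices}
\end{equation}
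If $\beta\in O_v$, then $\phi_\beta$ lies in the compact group $\mathrm{SL}_2(O_v)$. In a compact group, the inverse of an element is a limit of its positive powers. We refer to this standard fact as \emph{recurrence}. It will let us run the cavity recursion backwards.

\subsection{Islands of an eigenspace}
\label{sec:islands}

We return to triangles and fix any real $\lambda$. The \emph{incidence tree} $\mathcal T$ has as \emph{sites} the nodes and the triangles of $\mathcal G$, with each triangle adjacent to its three nodes. Rooted at a uniform site, it is the local limit of the finite incidence graphs. Its root $o$ is a node with probability $\omega=3/(3+\langle t\rangle)$ and a triangle otherwise. The branches at $o$ are independent, and $\bE\deg o=2\omega\langle t\rangle<6$.

Extend a function on nodes to triangles by $\psi_\tau=\sum_{i\in\tau}\psi_i$. The eigenvalue equation becomes
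\begin{equation}
D_x\psi_x=\sum_{y\sim x}\psi_y ,
\label{eq:tree}
\end{equation}
with $D_i=\lambda+t_i$ at nodes and $D_\tau=1$ at triangles. Let $\cE$ be the space of real solutions that are square-summable over the nodes, and let $\Omega$ be the set of sites at which some $\psi\in\cE$ is nonzero. We call the connected components of $\Omega$ \emph{islands}, and write $\partial\Omega$ for the set of sites outside $\Omega$ that are adjacent to it. This decomposition goes back to Aomoto \cite{Aomoto} for covering trees and to Salez \cite{Salez20} for random trees. We derive the properties needed for Eq.~\eqref{eq:tree}.

For $\psi,\psi'\in\cE$ and a node $i$ of a triangle $\tau$,
\begin{equation}
\psi_\tau\psi'_i=\psi_i\psi'_\tau .
\label{eq:wronskian}
\end{equation}
To see this, let $f$ equal $\psi$ on the nodes that are reached from $i$ through $\tau$, and zero elsewhere. Then $(A-\lambda)f$ equals $\psi_\tau-\psi_i$ at $i$, equals $-\psi_i$ at the other two nodes of $\tau$, and vanishes elsewhere. By self-adjointness it is orthogonal to $\psi'$, which is Eq.~\eqref{eq:wronskian}.

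Consequently, on an island $C$ all elements of $\cE$ are multiples of one function $\chi$ without zeros. The island contains a node, so we may normalize $\sum_i\chi_i^2=1$, the sum running over the nodes of $C$. Let every site of $C$ send mass $\chi_i^2$ to each node $i$ of $C$. Each site sends a total of $1$, and $i$ receives $|C|\chi_i^2$. By mass transport, \emph{all islands are almost surely finite}.

If $B$ is the node-triangle incidence matrix of $C$, then Eq.~\eqref{eq:tree} gives
\begin{equation}
\big[BB^T-\operatorname{diag}(t_i)\big]\chi=\lambda\chi .
\end{equation}
The matrix is symmetric with integer entries, so $\cP\subset\bA$. Put $\vol C=\sum_{x\in C}\deg x$. For $L\ge1$, let $\Lambda_L$ be the finite set of eigenvalues of symmetric integer matrices whose order and absolute entries are at most $L$. Then
\begin{equation}
\lambda\notin\Lambda_L\quad\Longrightarrow\quad \vol C>L\ \text{ for every island }C.
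\label{eq:large}
\end{equation}

By Eq.~\eqref{eq:tree}, each site of $\partial\Omega$ has at least two neighbors in $\Omega$, and these lie in different islands. Moreover, boundary sites are no more numerous than islands, which gives the following bound (Appendix~\ref{app:density}).

\begin{proposition}
\label{prop:density}
If $\lambda\notin\Lambda_L$, then $\bP(o\in\partial\Omega)\le6/L$.
\end{proposition}

\section{Results}
\label{sec:results}

\subsection{Finite clusters}

\begin{theorem}
\label{thm:finite}
For every $n\ge2$, the set of eigenvalues of $n$-cacti is $\bA_n$.
\end{theorem}

\begin{proof}
Let $P_H$ be the characteristic polynomial of a graph $H$. If $H$ is obtained from $H'$ by attaching a clique at the node $i$, a Schur complement gives
\begin{equation}
P_H=(x+1)^{n-1}\big[(x-n+1)P_{H'}-nP_{H'\setminus i}\big]\equiv(x+1)^nP_{H'}\pmod n .
\end{equation}
A cactus with $k$ cliques thus has $P_H\equiv x(x+1)^{nk}$, and its eigenvalues lie in $\bA_n$.

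Conversely, suppose that $\lambda\in\bA_n$ is not an eigenvalue of any $n$-cactus, so that Sec.~\ref{sec:fields} applies. Let $\ell$ be a prime such that the set $U_\ell$ of places of $U$ above $\ell$ is nonempty. Let $R$ be the $\bZ_\ell$-algebra generated by $\lambda$ in $\prod_{v\in U_\ell}K_v$. It is a free $\bZ_\ell$-module that spans this product over $\bQ_\ell$. Since $\zeta$ is a unit at each $v\in U_\ell$, recurrence shows that it is invertible in $R$.

Equation~\eqref{eq:An} now gives $\lambda\in nR\subset\ell R$. Hence $R/\ell R$ is spanned by $1$, and $R=\bZ_\ell$. So $U_\ell$ is a single place, where $K_v=\bQ_\ell$ and $\lambda\in n\bZ_\ell$. At that place the element $Y_0=Y(0,\dots,0)=n/(\zeta-n)$ of $\cS$ generates $n\bZ_\ell$. By the Chinese remainder theorem, some integer $j$ satisfies $|\lambda-jY_0|_v\le\delta$ for all $v\in U$. Proposition~\ref{prop:S} yields $\lambda\in\cS$, contradicting Eq.~\eqref{eq:notin}.
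\end{proof}

In particular, a forbidden number has no eigenvector of finite support on $\mathcal G$. Such a vector would be an eigenvector of any finite subcactus containing all the triangles that meet its support.

By doubling, a forbidden number stays forbidden if one node is held at zero and exempted from the eigenvalue equation. Two such nodes, however, are always enough.

\begin{lemma}
\label{lem:link}
For each forbidden $\lambda$ there are a $2$-cactus $\Gamma$, distinct nodes $u,w$ lying in one triangle each, and a real function $\psi\ne0$ such that $\psi_u=\psi_w=0$ and $(A\psi)_i=\lambda\psi_i$ for all $i\ne u,w$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:finite}, Sec.~\ref{sec:fields} applies with $n=2$. The set $U$ is nonempty, since otherwise $\cS=K$. Take a chain of triangles $\{o_{j-1},o_j,l_j\}$, $j=1,\dots,k$, and let $\phi=\phi_{1/\zeta}$. Define
\begin{equation}
\begin{pmatrix}J_j\\ \psi_{o_j}\end{pmatrix}=\phi^j\begin{pmatrix}1\\0\end{pmatrix},\qquad
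\psi_{l_j}=\psi_{o_{j-1}}-\frac{J_{j-1}}{\zeta}.
\end{equation}
By Eq.~\eqref{eq:matrices}, $J_j=\psi_{o_{j-1}}+\psi_{l_j}$, and the values on the $j$th triangle sum to $\zeta\psi_{o_{j-1}}-J_{j-1}$. It follows that the eigenvalue equation holds except at $o_0$ and $o_k$. At these nodes, $\psi_{o_0}=0$ and $(A\psi)_{o_k}/\psi_{o_k}=\phi^k(\infty)$.

A direct computation gives
\begin{equation}
\phi(\infty)=1/\lambda,\qquad \phi^{-1}(\infty)=\lambda-1/\lambda .
\end{equation}
Since $\phi\in\prod_{v\in U}\mathrm{SL}_2(O_v)$, recurrence provides $k\ge1$ for which $\phi^k(\infty)$ is finite and within $\delta$ of $\lambda-1/\lambda$ at every $v\in U$. By Proposition~\ref{prop:S}, $S=\lambda-1/\lambda-\phi^k(\infty)$ is realized. Normalize chains of lengths $k$ and $1$ to have value $1$ at their last nodes, and glue these nodes to the root of a cactus realizing $S$. The eigenvalue equation then holds at the glued node. Take $u$ and $w$ to be the first nodes of the two chains.
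\end{proof}

We call $\Gamma$ a \emph{link} for $\lambda$, with \emph{terminals} $u$ and $w$. For $\lambda=\pm\sqrt2$, two triangles sharing a node form a link, since removing one outer node from each leaves a path of three nodes.

\subsection{Heterogeneous networks}

\begin{theorem}
\label{thm:main}
Let $p_t$ have finite mean and full support. Then $\bA_2\subset\cP\subset\bA$, and:
\begin{enumerate}
\item[(a)] if $2m\le1$, then $\cP=\bA_2$;
\item[(b)] if $\sigma_\Delta^2=\infty$, then $\cP=\bA$;
\item[(c)] if $\sigma_\Delta^2<\infty$, then $\cP\setminus\bA_2$ is finite.
\end{enumerate}
Moreover, every finite subset of $\bA$ is contained in $\cP$ for some $p_t$ with full support and finite variance.
\end{theorem}

The inclusion $\cP\subset\bA$ was shown in Sec.~\ref{sec:islands}. By full support, $\mathcal G$ equals any given $2$-cactus with positive probability, so Theorem~\ref{thm:finite} gives $\bA_2\subset\cP$. It also gives (a), since $\mathcal G$ is then finite.

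\subsubsection{Large variance: percolation of links}

Fix a forbidden $\lambda$ and a link $(\Gamma,\psi)$ for it. Put $a=(A\psi)_u$ and $b=(A\psi)_w$, naming the terminals so that $|b|\le|a|$. Then $a\ne0$, because $\psi$ is not an eigenvector. With $t_i$ the number of triangles of $\Gamma$ at $i$, let
\begin{equation}
\gamma=\prod_{i\ne u,w}q_{t_i}>0 .
\end{equation}
We claim that
\begin{equation}
\gamma\,m>1\quad\Longrightarrow\quad\lambda\in\cP .
\label{eq:criterion}
\end{equation}

Order the children of every site, both in $\mathcal T$ and in $\Gamma$ rooted at $u$. Say that a triangle hanging from a node $i$ \emph{opens a link} if its branch begins with an ordered copy of $\Gamma$, with $u$ at $i$, and with no further triangles at the nonterminal nodes. This event has probability $\gamma$ and is independent of everything below the copy of $w$. That node has on average $m$ further triangles, each of which may open a link. The links descending from a given one therefore form a Galton-Watson tree with mean offspring $\gamma m$.

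Suppose $\gamma m>1$. Keep only the first $r$ children of each link, with $r$ so large that the mean offspring $\nu$ still exceeds $1$. For a retained link $e$, let $W_e$ be the limit of $\nu^{-j}$ times the number of its descendants $j$ generations later. These martingale limits have mean one and a common finite second moment. They satisfy $\nu W_e=\sum_{e'}W_{e'}$, the sum running over the children of $e$. We use them as in the standard flow of finite energy on a Galton-Watson tree \cite{LP}. On a link $e$ of generation $j\ge0$, set
\begin{equation}
\Psi=c_e\psi,\qquad c_e=\Big(-\frac{b}{a\nu}\Big)^{j}W_e ,
\end{equation}
and let $\Psi=0$ outside the retained links.

At the lower terminal of $e$ we have $A\Psi=bc_e+a\sum_{e'}c_{e'}=0$. Nodes outside the retained links are adjacent to them only at terminals, where $\Psi=0$. So the eigenvalue equation holds everywhere except at the top terminal. There $A\Psi=aW$, with $W$ the limit attached to the first link. Furthermore,
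\begin{equation}
\bE\|\Psi\|^2\le\|\psi\|^2\,\bE W^2\sum_{j\ge0}\nu^{j}\nu^{-2j}<\infty .
\end{equation}
With positive probability, the root of $\mathcal G$ has two triangles that both open links, with limits $W,W'>0$. Then $W'\Psi-W\Psi'$ is a nonzero square-summable eigenvector. This proves Eq.~\eqref{eq:criterion}.

If $\sigma_\Delta^2=\infty$, then $m=\infty$ and Eq.~\eqref{eq:criterion} applies to every forbidden $\lambda$, which proves (b). For the last assertion of the theorem, take $q_t=2^{-t-1}+\frac12\delta_{t,k}$ and $p_t\propto q_t/t$ for $t\ge1$, with $p_0=1/2$. The variance is finite for each $k$. As $k\to\infty$, the mean $m$ diverges while the $\gamma$ of each fixed link stays bounded away from zero.

\subsubsection{Finite variance: finitely many exceptions}

It remains to prove (c) when $1<2m<\infty$. Let $\lambda\notin\bA_2\cup\Lambda_L$. We show that $\Omega$ is empty if $L$ exceeds a bound that depends only on $p_t$.

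First, \emph{every island has at least two boundary sites}. With none, it would be a cactus with eigenvalue $\lambda$. With exactly one, say $b$, it would be an entire finite branch at $b$. Attach two copies of this branch, with opposite signs, to a site of the same kind as $b$, adding a third node of value zero if that site is a triangle. The result is again a cactus with eigenvalue $\lambda$.

Call a branch of $\mathcal T$ with top site $y$ \emph{resonant} if it carries a square-summable solution of Eq.~\eqref{eq:tree} with $\psi_y\ne0$, the parent of $y$ being given the value zero. Resonance and the boundary are related in both directions.
\begin{enumerate}
\item[(i)] If $b\in\partial\Omega$ is adjacent to $y\in\Omega$, then the branch at $y$ pointing away from $b$ is resonant. This follows by restricting an element of $\cE$.
\item[(ii)] If a site $b$ has two resonant branches, with tops $y$ and $y'$, then $y,y'\in\Omega$ and $b\in\partial\Omega$. Indeed, scale the two solutions so that $\psi_y+\psi_{y'}=0$ and extend by zero. This gives an element of $\cE$, and Eq.~\eqref{eq:wronskian} forces all of $\cE$ to vanish at $b$.
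\end{enumerate}

Let $\pi_1$ and $\pi_2$ be the probabilities of resonance for a branch whose top is a node and a triangle, respectively, and let $\pi_*=\max(\pi_1,\pi_2)$. By (ii) and Proposition~\ref{prop:density},
\begin{equation}
c\,\pi_*^2\le\frac6L,\qquad c=\min\Big\{\omega\sum_{t\ge2}p_t,\ 1-\omega\Big\}>0 .
\label{eq:small}
\end{equation}
Thus $\pi_*$ is small for large $L$. We now show that it vanishes.

For a finite connected set $C$ in a branch, containing its top, call the children of sites of $C$ that lie outside $C$ its \emph{exits}. Let $r(C)$ be their number. Almost surely, a resonant branch contains such a set $C$ with $\vol C>L$ and $r(C)\ge1$, each of whose exits has a resonant child branch.

To check this, we may assume that branches of the given kind are resonant with positive probability. Place the branch at the root of $\mathcal T$ beside an independent sibling. If both are resonant, (ii) shows that the island of its top lies inside the branch. This island has the required properties by Eq.~\eqref{eq:large} and (i), because it has at least two boundary sites and each of them touches a second island. The conclusion concerns only the first branch, so by independence it holds without conditioning on the sibling.

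Given the offspring numbers of the sites of $C$, the branches at its exits are independent. Each exit has a resonant child branch with probability at most $\bar m\pi_*$, where $\bar m=\max(2,m)$. This is the step that needs finite variance. A union bound gives, for both kinds of branch,
\begin{equation}
\pi_j\le\bE\sum_{C:\ \vol C>L,\ r(C)\ge1}(\bar m\pi_*)^{r(C)} .
\label{eq:union}
\end{equation}

To control the sum, let $F(z)=\sum_tq_tz^{t-1}$. Since $2m>1$, there is $z\in(0,1)$ with $F(z^2)<z$. Choose $\varepsilon\in(0,1-z^2)$ with $\varepsilon+F(\varepsilon+z^2)\le z$. Let $Z_j^{(k)}=\bE\sum_C\varepsilon^{r(C)}$, the sum running over all $C$ contained in the first $k$ generations of the branch. Then $Z_j^{(0)}=0$ and
\begin{equation}
Z_1^{(k+1)}=F\big(\varepsilon+Z_2^{(k)}\big),\qquad
Z_2^{(k+1)}=\big(\varepsilon+Z_1^{(k)}\big)^2 .
\end{equation}
By induction, $\varepsilon+Z_1^{(k)}\le z$ and $Z_2^{(k)}\le z^2$. The expected sums over all finite $C$ therefore converge. Their parts with $\vol C>L$ are at most some $\eta_L$, independent of $\lambda$, with $\eta_L\to0$.

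Choose $L$ so that $\bar m\sqrt{6/(cL)}\le\varepsilon$ and $\bar m\eta_L<\varepsilon$. By Eq.~\eqref{eq:small}, $(\bar m\pi_*)^r\le(\bar m\pi_*/\varepsilon)\,\varepsilon^r$ for $r\ge1$. Equation~\eqref{eq:union} then gives
\begin{equation}
\pi_*\le\frac{\bar m\eta_L}{\varepsilon}\,\pi_* ,
\end{equation}
so $\pi_*=0$. By (i), $\partial\Omega$ is almost surely empty. Every island has a boundary site, so $\Omega$ is empty too. Hence $\cP\subset\bA_2\cup\Lambda_L$, which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}
\label{sec:discussion}

For triangle networks with unit couplings, finite mean and full support, the positions of the peaks alone reveal whether the clustering heterogeneity is finite. If $p_t$ decays as $t^{-\kappa}$, every totally real algebraic integer is a peak for $2<\kappa\le3$. For $\kappa>3$, all but finitely many of the forbidden ones are absent. The same holds for the Poisson and negative binomial distributions of \cite{PPM}, taken without single edges. Tree-like networks of full support have no such transition.

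The mechanism is a cooperation between hubs. Two nodes held at zero amplitude are enough to escape the parity rule, and a node with many triangles can serve as a terminal for many links at once. For $\pm\sqrt2$, Eq.~\eqref{eq:criterion} gives the explicit sufficient condition $q_1^2q_2\,m>1$.

We have not determined the finite exceptional set in Theorem~\ref{thm:main}(c). In particular, we do not know whether it is empty for Poisson networks with a giant component. Equation~\eqref{eq:criterion} is only a sufficient condition, so the exact threshold and the height of a given forbidden peak also remain open.

\appendix

\section{Proof of Proposition~\ref{prop:S}}
\label{app:arith}

We treat the real places of $K$, then one finite place, and finally all places above a prime together.

\subsection{Real places}

Let $\lambda_1,\dots,\lambda_d$ be the conjugates of $\lambda$. They embed $K$ in $\bR^d=K\otimes\bR$, where operations are taken coordinatewise. Let $\cC$ be the closed convex cone generated by $\cS$. Since $\cS$ is closed under addition, positive multiples of its elements are dense in $\cC$. We show that $\cC=\bR^d$.

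Put $\mu=n-1$, so that $Y(S,\dots,S)=n/(\lambda-\mu-S)$. For nonzero $S\in\cS$ and integers $k\to\infty$,
\begin{equation}
\frac kn\,Y(kS,\dots,kS)\to-\frac1S,\qquad Y(0,kS,\dots,kS)\to\frac1\lambda .
\end{equation}
Thus $\cC$ is stable under $x\mapsto-1/x$ on vectors with no zero coordinate. It contains $1/\lambda$ and $1/(\lambda-\mu)$, and hence also $-\lambda$ and $\mu-\lambda$.

Fix $a=\lambda_i$, which differs from $0$ and $\mu$. For $\theta>0$ and $|\varepsilon|<a^2$, the cone contains
\begin{equation}
x_\varepsilon=\Big[\frac{a^2+\varepsilon}{\lambda}-\lambda\Big]
+\theta\Big[\frac{(a-\mu)^2}{\lambda-\mu}-(\lambda-\mu)\Big].
\end{equation}
At $\varepsilon=0$, the first bracket vanishes in coordinate $j$ only if $\lambda_j=\pm a$, and the second only if $\lambda_j\in\{a,2\mu-a\}$. As $\mu\neq0$, they vanish together only for $j=i$. We can therefore choose $\theta$ so that $x_0$ has no other zero coordinate. The $i$th coordinate of $x_\varepsilon$ is $\varepsilon/a$. So, as $\varepsilon\to0^\pm$, the vector $-|\varepsilon|/x_\varepsilon\in\cC$ tends to $\mp a$ times the $i$th unit vector. Hence $\cC=\bR^d$.

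A dense convex cone is the whole space. By Carath\'eodory's theorem, each $x\in K$ is then a nonnegative combination of linearly independent elements of $\cS$, and the coefficients are necessarily rational. So $\cS$ contains a positive integer multiple of each element of $K$. If $S\in\cS$ and $-kS\in\cS$, then $-S=-kS+(k-1)S\in\cS$. Thus $\cS$ is a group and $K/\cS$ is a torsion group. Also $\cS\supset k_0O_K$ for some $k_0\ge1$, where $O_K$ is the ring of integers of $K$.

\subsection{One finite place}

\begin{lemma}
\label{lem:bounded}
The set $\cS$ is bounded in $K_v$ if and only if $v\in U$. In that case $|S|_v\le|n|_v$ for all $S\in\cS$.
\end{lemma}

\begin{proof}
Write $|\cdot|=|\cdot|_v$. Let $v\in U$. If all $|S_i|\le|n|$, then $h(S_i)\equiv1/\zeta$ modulo $nO_v$, so $|Q|\le|n|$ and $|Y|\le|n|$. The bound follows by induction.

Now let $v\notin U$, and suppose that $\cS$ is bounded. Its closure $M$ is then a compact open subgroup of $K_v$.

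We first find $S'\in\cS$ with $|S'|\ge1$. If there is none, then $Q=Y/(1+Y)$ always has $|Q|<1$. In particular $|n/\zeta|<1$, so $|n|<1$, and $|\zeta|<1$ because $v\notin U$. For nonzero $S\in\cS$ we obtain
\begin{equation}
|Y(S,0,\dots,0)-Y(0,\dots,0)|=\frac{|S|}{|\zeta|\,|\zeta-S|}>|S| .
\end{equation}
This is impossible when $|S|$ is maximal, so $S'$ exists.

One of $S=0$ and $S=S'$ has $|\zeta-S|\ge1$, which gives an element $\alpha'\in h(\cS)\cap O_v$. Let $\beta=(n-1)\alpha'$. The map $\phi_\beta$ sends $M$ into itself, and hence onto itself by recurrence. Writing $\widehat M=h(M)$, a subset of the projective line $\mathrm P^1(K_v)$, we get
\begin{equation}
\widehat M+\beta=g^{-1}(M).
\label{eq:onto}
\end{equation}
For every $\alpha\in h(\cS)$, Eq.~\eqref{eq:Y} also gives $\widehat M+\alpha+(n-2)\alpha'\subset g^{-1}(M)$. Therefore $\widehat M+(\alpha-\alpha')\subset\widehat M$.

A closed additive submonoid of $K_v$ is a $\bZ_\ell$-module, where $\ell$ is the prime below $v$. So $\widehat M$ is invariant under the closed group $H$ generated by the differences $\alpha-\alpha'$. Its finite points lie in $\alpha'+H$. Since $0\in g^{-1}(M)$, Eq.~\eqref{eq:onto} shows that $-\beta$ is one of them. Hence $n\alpha'\in H$.

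If $|n|=1$, then $\alpha'\in H$ and $0\in\widehat M$. This means that $\infty\in M$, a contradiction.

If $|n|<1$, then $|\zeta|<1$, and $\eta=1/\zeta-\alpha'\in H$ has $|\eta|>1$. The set $\widehat M$ is invariant under
\begin{equation}
T_\eta\,hT_{S'}h^{-1}=\begin{pmatrix}1-\eta S'&\eta\\-S'&1\end{pmatrix}.
\end{equation}
This matrix has determinant one and trace of absolute value greater than one. Its eigenvalues thus lie in $K_v$ and have different absolute values, so its iterates send all points of $\mathrm P^1(K_v)$ but one towards a single fixed point. Both $\widehat M$ and its complement are closed, infinite and invariant. Both must contain that fixed point, a contradiction.
\end{proof}

\subsection{All places above a prime}

Fix a prime $\ell$. Split the places above it into $U_\ell\subset U$ and the set $V$ of remaining ones. Let $X$ be the closure of $\cS$ in $\prod_{v\mid\ell}\mathrm P^1(K_v)$. The points of $X$ with finite coordinates form the closure $M_\ell$ of $\cS$ in $\prod_{v\mid\ell}K_v$, which is an open subgroup. By Lemma~\ref{lem:bounded}, the coordinates in $U_\ell$ are finite on all of $X$. We claim that
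\begin{equation}
\prod_{v\in V}K_v\times\{0\}\subset M_\ell .
\label{eq:local}
\end{equation}

There are elements of $\cS$ that are large at all places of $V$ at once. Indeed, given $R>0$, Lemma~\ref{lem:bounded} provides $S_v\in\cS$ with $|jS_v|_v>R$ for $1\le j\le|V|$. Choose $k_v\in\{0,\dots,|V|\}$ independently and uniformly. Given the other coefficients, at most one value of $k_v$ makes $|\sum_{v'}k_{v'}S_{v'}|_v\le R$. So the probability of a failure at some place is at most $|V|/(|V|+1)<1$.

Along a suitable sequence of such elements $S$, the numbers $(n-1)h(S)$ converge to a limit $\beta$ that is zero on $V$ and integral on $U_\ell$. The map $\phi=\phi_\beta\in\prod_{v\mid\ell}\mathrm{SL}_2(O_v)$ sends $X$ into itself, and hence onto itself. At the places of $V$ it reads $\phi(S)=1/(\lambda-S)$. The point $\xi=\phi^{-2}(0)\in X$ therefore has all its $V$-coordinates equal to $\lambda$, and it lies in $M_\ell$.

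If all coordinates of $y\in\prod_{v\in V}K_v$ are large enough, then $\xi-(1/y,0)\in M_\ell$ by openness. Its image under $\phi$ is $(y,y_0)\in M_\ell$, with $y_0$ independent of $y$. Differences of such points prove Eq.~\eqref{eq:local}.

Since $U$ is finite and each $M_\ell$ is open, there is $\delta>0$ such that any $x\in K$ with $|x|_v\le\delta$ on $U$ lies in every $M_\ell$. Fix such an $x$ and a prime $\ell$. Some $S\in\cS$ has $x-S\in k_0O_v$ for all $v\mid\ell$. Then $j(x-S)\in k_0O_K\subset\cS$ for an integer $j$ prime to $\ell$. The order of $x$ in $K/\cS$ is thus prime to every $\ell$, and $x\in\cS$. \qed

\section{Proof of Proposition~\ref{prop:density}}
\label{app:density}

The argument adapts the mass transport of \cite{Salez20}. All norms are taken over nodes. Let $b\in\partial\Omega$ be adjacent to the site $y$ of an island $C$. Define
\begin{equation}
\kappa(b,C)=\sup_{\psi\in\cE,\ \psi_y\ne0}\frac{\psi_y^2}{\|\psi\|_{y|b}^2},\qquad
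\frac1{R(b,C)}=\sum_{C'\ne C}\kappa(b,C').
\end{equation}
Here $\|\cdot\|_{y|b}$ is the norm on the branch at $y$ pointing away from $b$, and $C'$ runs over the other islands adjacent to $b$. We have $0<\kappa(b,C)\le\chi_y^2$ and $0<R(b,C)<\infty$.

Suppose that $\psi\in\cE$ equals $\chi$ on $C$. By Eq.~\eqref{eq:tree}, its values at the other neighbors of $b$ sum to $-\chi_y$. By the Cauchy-Schwarz inequality, the squared norm of $\psi$ beyond $b$ is at least $E_b=\chi_y^2R(b,C)$. The regions beyond different boundary sites of $C$ are disjoint. With $\Xi=1+\sum_{b'}E_{b'}$, the sum running over these sites, we obtain $\kappa(b,C)\le\chi_y^2/(\Xi-E_b)$. Hence
\begin{equation}
s(b,C):=\frac{\kappa(b,C)}{\sum_{C'}\kappa(b,C')}
=\frac{\kappa(b,C)R(b,C)}{1+\kappa(b,C)R(b,C)}\le\frac{E_b}{\Xi},
\end{equation}
where $C'$ now runs over all islands adjacent to $b$. Thus $\sum_Cs(b,C)=1$ and $\sum_bs(b,C)<1$.

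Let $b$ send mass $s(b,C)\deg x/\vol C$ to each site $x$ of each adjacent island $C$. Every boundary site sends a total of $1$. By Eq.~\eqref{eq:large}, a site $x$ receives at most $\deg x/L$. Mass transport gives $\bP(o\in\partial\Omega)\le\bE\deg o/L\le6/L$. \qed

\end{document}
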